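# Lazy Trails: When Maximum Likelihood Recovers Continuous-Time Markov Chains in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of continuous-time Markov chains (CTMCs) are learned by discretizing trails, clustering them softly, and fitting a rate matrix to each cluster by weighted maximum likelihood. The last step is a non-convex problem, currently solved by heuristics. The discretization interval is usually chosen for statistical reasons. We ask whether it also controls the computational complexity of this step.

We show that it does, under a two-sided condition that can be read off the data. Suppose that, for every state, the observed departures and the observed arrivals each number at most one percent of its visits. Then the likelihood has a unique maximizer over all rate matrices, the maximizer uses only observed transitions, and we can compute it in polynomial time. This holds for every number of states and all weights, whether or not the data come from a CTMC. Fine discretization alone is not enough. If only departures are rare, however rare, the problem is strongly NP-hard. It is also strongly NP-hard under the two-sided condition if the model may forbid observed transitions.

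## 1 Introduction

Continuous-time Markov chains describe credit ratings, molecular conformations and the behavior of users on digital platforms. In these applications the process is typically recorded at regular intervals of length $\tau$, and its jump rates must be inferred from the snapshots. When the population is heterogeneous, one uses a mixture.

Formally, a mixture consists of rate matrices $K^1,\dots,K^L$ on the states $[n]$, together with starting probabilities $s^\ell_y$. Spaeh and Tsourakakis [ST24] learn it from $r$ trails of length $m$ in three stages: discretization, soft clustering and recovery. The clustering gives each trail $\mathbf x$ a weight $w(\mathbf x,\ell)$ for chain $\ell$. For a fixed chain, recovery forms the counts

$$c_{yz}=\sum_{\mathbf x}w(\mathbf x,\ell)\,\bigl|\{i:\mathbf x_i=y,\ \mathbf x_{i+1}=z\}\bigr|$$

and maximizes $\sum_{y,z}c_{yz}\log (e^{\tau K})_{yz}$ over rate matrices $K$. For this they adapt a heuristic of McGibbon and Pande [MP15], and note that it has no convergence guarantee.

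Separately, they choose $\tau$ so that few steps are *bad transitions*, that is, steps that hide an intermediate jump. Their choice makes $\tau K_{\max}<1/100$, where $K_{\max}$ is the largest exit rate. Bad transitions are also the source of the non-convexity, since the likelihood of a fully observed trail is log-concave. This suggests the following question.

*Does a discretization that makes bad transitions rare also make the recovery step tractable?*

Perturbing the fully observed case does not settle this. The counts of different states can differ by any factor, so an optimal chain might give a rare state enormous rates in order to fit a frequent state slightly better. Even for two states that never move, the objective is not concave in any neighborhood of $K=0$.

Our contributions are the following.

1. We call counts *lazy* if every state is rarely left and rarely entered. For $1/100$-lazy counts we prove that the maximum likelihood estimate (MLE) exists, is unique, and is supported on the observed transitions (Theorem 1).
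2. We prove that it is the only critical point with $\tau K_{\max}\le 1/2$. This certifies global optimality for any local solver that reaches such a point.
3. We give an algorithm that converges linearly, at a rate independent of the number of states and of the weights. It computes the MLE in polynomial time (Theorem 2).
4. We prove strong NP-hardness at arbitrarily fine discretizations, either when the condition on arrivals is dropped or when the transition graph is prescribed (Theorem 3).

All proofs are in the appendix.

**Table 1.** Frequently used notation.

| Symbol | Definition |
|---|---|
| $C=(c_{yz})$, $c_y=\sum_z c_{yz}$ | weighted transition counts and visits |
| $Q_{yz}=c_{yz}/c_y$ | empirical transition matrix |
| $P(t)=e^{tK}$, $P=P(1)$ | transition matrices of a candidate $K$ |
| $K_{\max}=\max_y\lvert K_{yy}\rvert$ | largest exit rate of $K$ |
| $\mathcal L$, $F_V$ | log-likelihood and truncated loss |
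| $\mathcal B$ | rate matrices with $K_{yz}\le 1.1\,Q_{yz}$ for all $y\ne z$ |

### 1.1 Definitions and Notation

From now on we measure time in units of $\tau$. A rate matrix has nonnegative off-diagonal entries and zero row sums, and it need not be irreducible. Counts are nonnegative reals with $c_y>0$ for all $y$. With $0\log 0=0$, we set

$$\mathcal L(K)=\sum_{y,z}c_{yz}\log (e^K)_{yz},\qquad \mathcal L_0=\sum_{y,z}c_{yz}\log Q_{yz}.$$

The free variables are the off-diagonal rates. We call $K$ *critical* if $\mathcal L(K)$ is finite and $\partial\mathcal L/\partial K_{ab}\le0$ for all $a\neq b$, with equality when $K_{ab}>0$. For a matrix $W\geq 0$, put

$$G_{ab}=\sum_{y,z}W_{yz}\int_0^1P_{ya}(t)P_{bz}(1-t)\,dt .$$

The derivative of the exponential is $J_K(H)=\int_0^1P(t)HP(1-t)\,dt$, so $\sum_{y,z}W_{yz}\,\partial P_{yz}/\partial K_{ab}=G_{ab}-G_{aa}$. Taking $W_{yz}=c_{yz}/P_{yz}$, or $0$ when $c_{yz}=0$, criticality reads

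$$G_{ab}\le G_{aa}\quad\text{for all }a\ne b,\text{ with equality if }K_{ab}>0. \tag{1}$$

For a matrix $X$, let $\mathrm{row}_y(X)=\sum_z|X_{yz}|$ and $\mathrm{col}_z(X)=c_z^{-1}\sum_yc_y|X_{yz}|$. We use the norms

$$\|X\|_1=\sum_{y,z}c_y|X_{yz}|,\qquad \|X\|_\infty=\max_y\max\{\mathrm{row}_y(X),\mathrm{col}_y(X)\},$$

$$\|X\|_2^2=\max\Bigl\{\sum_yc_y\,\mathrm{row}_y(X)^2,\ \sum_yc_y\,\mathrm{col}_y(X)^2\Bigr\}.$$

## 2 Related work

**Maximum likelihood for a single CTMC.** The closest work is that of Bladt and Sørensen [BS05]. They relate existence and uniqueness of the MLE to the *embeddability* of $Q$, meaning that $Q=e^K$ for a rate matrix $K$, and they give an EM algorithm. Dos Reis and Smith [dRS18] study its convergence to a critical point. Their Remark 2.11 identifies conditions for a unique maximum with non-embeddable $Q$ as a missing piece. Theorem 1 supplies such a condition.

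The scoring method of [KL85] and the quasi-Newton method of [MP15] are local. Bose and Bodmann [BB26] recently obtained existence by adding a regularizer. We know of no earlier polynomial-time guarantee for the unregularized MLE with non-embeddable data on an arbitrary number of states.

**The embedding problem.** Deciding embeddability is NP-hard [CEW12], by a reduction that exploits the many branches of the matrix logarithm. When all diagonal entries of $Q$ exceed $1/2$, there is at most one generator [Cut72], so this source of hardness is absent from our instances. Several estimators avoid the likelihood altogether. They repair the logarithm [IRW01], match the spectrum [CV09], or assume at most one jump per step [CG25].

**Learning mixtures.** Guarantees for the discrete-time stage are known for short trails [GKV16] and long trails [KTT23, LJPY26]. The method of [SST24] fits hitting times in place of the likelihood. Our results concern the recovery stage and apply to the weights produced by any clustering.

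**Techniques.** The holding bound in Lemma 6(a) is due to Blackwell and Freedman [BF68] and Davidson [Dav68], and we include its short proof. Convolution equations for excursions are classical [Kin72]. Algorithm 1 is a prox-linear method, for which quadratic growth is known to yield linear convergence [DL18]. Our main new steps are Lemmas 2–4 and the reductions.

## 3 Proposed methods

**Algorithmic framework.** We work with a truncated likelihood. Fix $V\in(1,2]$. Let $h_V(0,p)=p$, and for $q>0$ let

$$h_V(q,p)=\begin{cases}q\log(q/p)-q+p,&p\ge q/V,\\ q\log V-(V-1)p,&p<q/V.\end{cases}$$

As a function of $p\in\mathbb R$, this is convex and continuously differentiable, with slope in $[1-V,1]$. For $p\ge0$,

$$h_V(q,p)=\sup_{0<v\le V}\{q\log v+(1-v)p\}\ \ge\ 0. \tag{2}$$

The loss $F_V(X)=\sum_{y,z}c_y\,h_V(Q_{yz},X_{yz})$ is convex and $1$-Lipschitz in $\|\cdot\|_1$. For every rate matrix,

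$$F_V(e^K)\le \mathcal L_0-\mathcal L(K),\quad\text{with equality if } e^K\ge Q/V\text{ entrywise}. \tag{3}$$

We use $V=1.1$ to locate the global optimum and $V=2$ to compute it.

> **Algorithm 1: Recovery from lazy counts.**
>
> **Input:** counts $C$ and a number of rounds $T$.
>
> Let $K_0=Q-I$. For $j=0,\dots,T-1$, let $K_{j+1}$ minimize over $K\in\mathcal B$ the convex function
> $$F_2\bigl(e^{K_j}+J_{K_j}(K-K_j)\bigr)+0.55\,\|K-K_j\|_2^2 .$$
>
> **Output:** $K_T$.

### 3.1 Discretization

**Definition 1 (Lazy counts).** The counts are *$\delta$-lazy* if every state $y$ satisfies

$$\sum_{z\ne y}c_{yz}\le\delta c_y\quad\text{(departures)}\qquad\text{and}\qquad\sum_{z\ne y}c_{zy}\le\delta c_y\quad\text{(arrivals)}.$$

Arrivals minus departures equals the weight of trails that end in $y$ minus the weight of trails that start there. The two conditions therefore differ only through the endpoints of trails. Both hold for finely discretized stationary mixtures.

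**Lemma 1.** *Suppose that $m\ge2$, that $s^\ell K^\ell=0$ and $K^\ell_{\max}\le1/200$ for all $\ell$, and that $s_{\min}=\min_{\ell,y}s^\ell_y>0$. Let each weight be within a factor $1\pm0.1$ of the posterior $\Pr[\ell\mid\mathbf x]$. Then all $L$ count matrices are $1/100$-lazy, except with probability $3nL\,e^{-\Omega(rs_{\min})}$.*

Laziness does not make $Q$ embeddable. For example, $Q$ is not embeddable if, for distinct states, $y\to z$ and $z\to y'$ are observed but $y\to y'$ is not.

### 3.2 The Likelihood Landscape

In this section and the next, $C$ is $\delta$-lazy with $0<\delta\le1/100$.

We first rule out large rates. Call a state $y$ *fast* for $K$ if

$$1-P_{yy}>0.09\qquad\text{or}\qquad\sum_{z\ne y}c_zP_{zy}>0.09\,c_y .$$

We freeze the fast states and replace each excursion through them by a direct jump. An excursion of duration $d$ is kept with probability $\max(0,1-d)$. This always lowers the truncated loss, however unequal the counts are.

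**Lemma 2.** *Let $K$ be any rate matrix, let $B$ be its set of fast states, and let $c_B=\sum_{y\in B}c_y$. There is a rate matrix $\tilde K$ with $F_{1.1}(e^{\tilde K})\le F_{1.1}(e^K)-c_B/2000$.*

Next, the first-order conditions turn a rough bound on the exit rates into a bound on each individual rate.

**Lemma 3.** *Let $K_{\max}\le1/2$. Suppose $W\ge0$ satisfies (1), $W_{yy}P_{yy}=c_{yy}$, and $W_{yz}P_{yz}\le c_{yz}$ for all $y,z$. Then $K\in\mathcal B$, and for all $a,b$,*

$$W_{ab}\le1.04\,c_a,\qquad G_{aa}-G_{ab}\ge0.94\,c_a-W_{ab}.$$

Finally, the loss grows quadratically away from such a point, throughout $\mathcal B$.

**Lemma 4.** *If $K^*$ is critical and $K^*_{\max}\le1/2$, then for every $K\in\mathcal B$,*

$$F_2(e^K)-F_2(e^{K^*})\ge\frac{\|K-K^*\|_2^2}{45\,\delta}.$$

Together these give our main structural result.

**Theorem 1.** *Let $C$ be $1/100$-lazy. Then $\mathcal L$ has exactly one maximizer $K^*$ over all rate matrices. It satisfies $K^*_{yz}\le1.1\,Q_{yz}$ for all $y\ne z$, and it is the only critical point with $K_{\max}\le1/2$.*

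In particular, $K^*$ is also the MLE under any prescribed transition graph that contains the observed transitions. The condition on arrivals is not needed at states that are declared absorbing and never left, such as $\mathsf{hit}$ and $\mathsf{miss}$ in [ST24]. Indeed, we can increase $c_{yy}$ at such a state without changing the likelihood of any admissible chain.

Neither constant can be made arbitrarily large. Two states with four equal counts are $1/2$-lazy, and no maximizer exists, because $Q$ is a singular limit of exponentials.

There are also spurious critical points with large rates. Take $C=I_3$, and let $K$ be the directed $3$-cycle with rate $\lambda=10\pi/(3\sqrt3)$. Then $G_{ab}=P_{ba}/P_{aa}$ and

$$P_{a,a+j}=\tfrac13+\tfrac23e^{-3\lambda/2}\cos(5\pi/3-2\pi j/3).$$

So (1) holds, although the maximizer is $K=0$.

### 3.3 Recovery

Linearizing the exponential costs $O(\|H\|_2^2)$ for a step $H$. By Lemma 4, this is smaller than the growth of the loss by a factor $O(\delta)$.

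**Theorem 2.** *Let $C$ be $\delta$-lazy with $0<\delta\le1/100$. The iterates of Algorithm 1 satisfy*

$$\|K_j-K^*\|_2^2\le(50\delta)^j\,\delta^2\sum_yc_y .$$

*For rational $C$, the entries of $K^*$ and the value $\mathcal L(K^*)$ can be computed to additive error $\epsilon$ in time polynomial in the bit length of $C$ and $\log(1/\epsilon)$.*

The same weighted problem is the maximization step of EM for a mixture of discretely observed CTMCs. That step, too, can therefore be solved globally whenever its counts are lazy.

### 3.4 Hardness

It is tempting to keep only the condition on departures, which is the usual diagonal dominance of $Q$. It is also common to prescribe which jumps are possible. Either change makes the problem intractable.

**Theorem 3.** *Fix any $\delta>0$. For integer counts bounded by a polynomial in $n$, it is NP-hard to approximate each of the following to additive error $1/10$:*

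*(a) $\sup_K\mathcal L(K)$ over all rate matrices, when $Q_{yy}\ge1-\delta$ for every $y$;*

*(b) $\sup_K\mathcal L(K)$ over rate matrices supported on a given directed graph, when $C$ is $\delta$-lazy.*

In both reductions, the best chain explains certain observations as bad transitions, and choosing their hidden intermediate states is a covering problem. In (b), the graph forces this. In (a), heavily observed states feed into rarely observed ones and limit how much mass these may pass on within a step. A route of two jumps delivers its mass later than a direct jump, so it uses less of this allowance.

## 4 Conclusion

Fine discretization makes the recovery of a CTMC tractable, provided that arrivals as well as departures are rare at every state. The guarantee requires no bound on the number of states, the mixing time or the ratio between rates.

Our constant $1/100$ is on the scale of the interval analyzed in [ST24], but it does not cover the coarser intervals in their experiments. The best constant for existence and uniqueness lies between $1/100$ and $1/2$, and we leave it open. We also do not prove that EM or the method of [MP15] always reaches the critical point that Theorem 1 certifies.

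## A Proofs from Section 3.1

**Proof of Lemma 1.** First use the exact posteriors, and fix $\ell$ and $y$. After division by $m-1$, the visits, departures and arrivals are each sums of $r$ independent variables in $[0,1]$. By stationarity, the summands have mean $s_y^\ell$ for visits. For the other two, they have mean $s^\ell_y(1-(e^{K^\ell})_{yy})\le s^\ell_y/200$.

By Chernoff bounds, except with probability $3e^{-\Omega(rs^\ell_y)}$, the first sum is at least $0.9\,rs_y^\ell$ and the others are at most $1.2\,rs^\ell_y/200$. Perturbing the weights increases their ratio by a factor at most $1.1/0.9$, which leaves it below $1/100$. A union bound finishes the proof. ∎

## B Proofs from Section 3.2

### B.1 Two auxiliary lemmas

**Lemma 5.** *For $p\in\{1,2,\infty\}$, both $\|XY\|_p$ and $\|YX\|_p$ are at most $\|X\|_\infty\|Y\|_p$. Also $\|XY\|_1\le\|X\|_2\|Y\|_2$. If $K,K'\in\mathcal B$ and $H=K'-K$, then*

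$$\|e^{K'}-e^K-H\|_p\le0.025\,\|H\|_p,\qquad \|e^{K'}-e^K-J_K(H)\|_1\le0.55\,\|H\|_2^2. \tag{4}$$

*Proof.* We have $\|XY\|_1\le\sum_ac_a\,\mathrm{col}_a(X)\,\mathrm{row}_a(Y)$, which gives all the product bounds for $\|\cdot\|_1$. Further,

$$\mathrm{col}_z(XY)\le\|X\|_\infty\mathrm{col}_z(Y),\qquad \mathrm{row}_y(XY)\le\sum_a|X_{ya}|\,\mathrm{row}_a(Y).$$

By Cauchy–Schwarz,

$$\sum_yc_y\,\mathrm{row}_y(XY)^2\le\|X\|_\infty\sum_{y,a}c_y|X_{ya}|\,\mathrm{row}_a(Y)^2\le\|X\|_\infty^2\|Y\|_2^2 .$$

This bounds $\|XY\|_p$ for $p=2,\infty$. The adjoint $X^\dagger_{zy}=c_yX_{yz}/c_z$ preserves the norms and reverses products, which bounds $\|YX\|_p$.

The set $\mathcal B$ is convex, and its matrices have $\|K\|_\infty\le2.2\delta\le0.022$. Telescoping the exponential series gives the first bound in (4), with constant $e^{0.022}-1$. Along the segment from $K$ to $K'$, the second derivative of the $k$-th power is a sum of $k(k-1)$ products. Each has $1$-norm at most $0.022^{k-2}\|H\|_2^2$. Taylor's formula gives the second bound, with constant $e^{0.022}/2$. ∎

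Now let $K$ be any rate matrix, and partition the states into $A$ and $B$. Subscripts denote blocks. For $t\in[0,1]$, define

$$M(t)=K_{AA}+\int_0^tK_{AB}e^{t'K_{BB}}K_{BA}\,dt',\qquad \nu(t)=K_{AB}e^{tK_{BB}}\mathbf 1\ge0,$$

and let $\bar M=\int_0^1M(t)\,dt$ and $u=\int_0^1\nu(t)\,dt$.

The entries of $M$ are nondecreasing in $t$, and those off the diagonal are nonnegative. Since $K_{BA}\mathbf 1=-K_{BB}\mathbf 1$, we have $M(t)\mathbf 1=-\nu(t)$. In particular, the diagonal of $M$ is nonpositive. Moreover,

$$P_{AA}(t)=I+\int_0^tM(t')P_{AA}(t-t')\,dt',\qquad P_{AB}\mathbf 1=\int_0^1P_{AA}(1-t)\,\nu(t)\,dt. \tag{5}$$

For the first identity, the backward equation gives $P_{BA}(t)=\int_0^te^{t'K_{BB}}K_{BA}P_{AA}(t-t')\,dt'$. Substitute this into $P_{AA}'=K_{AA}P_{AA}+K_{AB}P_{BA}$ and integrate. The second identity follows by solving the forward equation $P_{AB}'=P_{AA}K_{AB}+P_{AB}K_{BB}$.

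**Lemma 6.** *Suppose $P_{aa}\ge0.91$ for all $a\in A$. Then, for $a\in A$, $b\in A\setminus\{a\}$, any state $y$ and $t\in[0,1]$:*

*(a) $P_{aa}(t)\ge0.9$ and $P_{ya}(t)\le P_{ya}/0.9$;*

*(b) $|\bar M_{aa}|\le1.25\,(1-P_{aa})\le0.1125$ and $\bar M_{ab}\le1.25\,P_{ab}$.*

*In particular, if $A=[n]$, then $K_{\max}\le1.25\max_a(1-P_{aa})$.*

*Proof.* (a) The Markov property gives $P_{aa}(t)(1-P_{aa}(1-t))\le1-P_{aa}\le0.09$. The same holds with $t$ and $1-t$ exchanged. Hence $x(t)=\min\{P_{aa}(t),P_{aa}(1-t)\}$ satisfies $x(1-x)\le0.09$, so it avoids $(0.1,0.9)$. It is continuous and starts above $0.9$, so $x\ge0.9$. The second claim follows from $P_{ya}(t)P_{aa}(1-t)\le P_{ya}$.

(b) By (a), the off-diagonal entries of $P_{AA}(t)$ are at most $0.1$. Also $\sum_{b\ne a}\bar M_{ab}\le|\bar M_{aa}|$. The $(a,a)$ entry of (5) at $t=1$ therefore gives $P_{aa}-1\le(-0.9+0.1)|\bar M_{aa}|$. The $(a,b)$ entry gives

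$$P_{ab}\ge0.9\,\bar M_{ab}-|\bar M_{aa}|\,P_{ab}/0.9\ge0.9\,\bar M_{ab}-0.125\,P_{ab}.$$

If $A=[n]$, then $M(t)=K$, which gives the last claim. ∎

### B.2 Proof of Lemma 2

Let $A$ be the complement of $B$, and write $h=h_{1.1}$. Let $\tilde K$ equal $\bar M+\mathrm{diag}(u)$ on $A\times A$ and zero elsewhere. This is a rate matrix. Since no state of $A$ is fast, Lemma 6(b) bounds its off-diagonal row sums and weighted column sums by $0.1125$. Hence $\|\tilde K\|_\infty\le0.225$.

Let $\mathcal I$ be the set of off-diagonal pairs with at least one end in $B$. Put

$$\phi=\sum_{(y,z)\in\mathcal I}c_yP_{yz},\qquad\psi=\sum_{y\in A,\,z\in B}c_yP_{yz}\le\phi,\qquad U=\sum_{a\in A}c_au_a .$$

For $a\in A$, Lemma 6(a) gives $\sum_yc_yP_{ya}(t)\le c_a+0.09c_a/0.9=1.1c_a$. The second identity in (5) then yields

$$\psi\le1.1\,U,\qquad P_{aa}+0.9\,u_a\le1. \tag{6}$$

*Step 1: approximating the block $A\times A$.* In this step all matrices are restricted to $A$. Let $\Delta(t)=M(t)-\tilde K$ and $\Gamma(t)=\int_0^t\Delta(t')\,dt'$.

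As $M$ is nondecreasing, $\int_0^tM\le t\bar M$, so $\Gamma(t)\le0$ entrywise. Its row sums are $-\int_0^t\nu$. Therefore $\|\Gamma(t)\|_1\le U$, and by definition $\Gamma(1)=-\mathrm{diag}(u)$. Also, entrywise,

$$|\Delta(t)|\le(M(1)-M(t))+(M(1)-\bar M)+\mathrm{diag}(u).$$

The row sums of $M(1)-\bar M$ are $u-\nu(1)\le u$, so $\int_0^1\|\Delta(t)\|_1\,dt\le3U$.

Let $f(t)=\int_0^t\Delta(t')P_{AA}(t-t')\,dt'$. The matrix $P_{AA}(t)-0.9I$ is nonnegative, with row sums at most $0.1$. Thus

$$\|f(t)-0.9\,\Gamma(t)\|_1\le0.3\,U,\qquad\|f(t)\|_1\le1.2\,U.$$

By (5), the difference $D(t)=P_{AA}(t)-e^{t\tilde K}$ satisfies $D(t)=f(t)+\tilde K\int_0^tD(t')\,dt'$. Grönwall's inequality gives $\|D(t)\|_1\le1.2\,Ue^{0.225t}$. Hence

$$\|D(1)-f(1)\|_1\le1.2\,(e^{0.225}-1)\,U\le0.31\,U.$$

It follows that $Y=e^{\tilde K}-P_{AA}-0.9\,\mathrm{diag}(u)$ satisfies

$$\|Y\|_1\le0.61\,U,\qquad\sum_{y,z\in A}c_yY_{yz}=\psi-0.9\,U.$$

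The equality holds because $e^{\tilde K}$ is stochastic on $A$.

*Step 2: the loss on $A\times A$.* First add $0.9u_a$ to each $P_{aa}$. By (6), the entry stays at most $1$, where the slope of $h(Q_{aa},\cdot)$ is at most $1-Q_{aa}\le0.01$.

Then add $Y$. Since the slopes of $h$ lie in $[-0.1,1]$, changing an argument by $e$ increases $h$ by at most $0.55|e|+0.45e$. Using (6), the total increase is at most

$$0.009\,U+0.55\cdot0.61\,U+0.45\,(\psi-0.9\,U)\le0.45\,\psi-0.06\,U\le0.4\,\psi .$$

If $A$ is empty, this bound holds trivially.

*Step 3: the remaining entries.* Sum the departures and arrivals of the matrix $(c_yP_{yz})$ over the fast states. Each pair of $\mathcal I$ is counted at most twice, and each pair of $A\times B$ once. Thus $0.09\,c_B\le2\phi-\psi$. By laziness,

$$\sum_{(y,z)\in\mathcal I}c_{yz}\le0.02\,c_B\le\tfrac29(2\phi-\psi).$$

The matrix $e^{\tilde K}$ vanishes on $\mathcal I$. Taking $v=1/4$ in (2) gives

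$$h(q,p)-h(q,0)\ge\tfrac34p-q\log4.4\ge\tfrac34p-\tfrac32q.$$

So the loss on $\mathcal I$ falls by at least $\frac34\phi-\frac13(2\phi-\psi)=\phi/12+\psi/3$. On the diagonal of $B$ it rises by at most $10^{-4}c_B$, because $h\geq0$ there and $h(q,1)\le(1-q)^2$.

Using $\psi\le\phi$ and $\phi\ge0.045\,c_B$, the net decrease is at least

$$\frac\phi{12}+\frac\psi3-0.4\,\psi-10^{-4}c_B\ \ge\ \frac\phi{60}-10^{-4}c_B\ \ge\ \frac{c_B}{2000}.\qquad∎$$

### B.3 Proof of Lemma 3

Let $\rho\le1/2$ be any upper bound on $K_{\max}$. Write $\theta_a=G_{aa}$ and

$$g_{ab}(t)=\sum_{y,z}W_{yz}P_{ya}(t)P_{bz}(1-t)\ge0,$$

so that $G_{ab}=\int_0^1g_{ab}$. The forward and backward equations give

$$g_{aa}'=\sum_{b\ne a}K_{ba}g_{ba}-\sum_{b\ne a}K_{ab}g_{ab}. \tag{7}$$

By (1), the second sum has integral $|K_{aa}|\theta_a\le\rho\theta_a$. Hence $g_{aa}(0)-\rho\theta_a\le g_{aa}(t)\le g_{aa}(1)+\rho\theta_a$.

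The hypotheses on $W$ give $c_{aa}\le g_{aa}(0)$ and $g_{aa}(1)\le c_{aa}+0.01c_a$. Integrating over $t$, we get

$$\frac{0.99\,c_a}{1+\rho}\le\theta_a\le\frac{1.01\,c_a}{1-\rho}. \tag{8}$$

View $\theta$ as a row vector. Integrating (7) and using (1) gives

$$(\theta K)_a=g_{aa}(1)-g_{aa}(0)\le0.01c_a\le0.02\,\theta_a .$$

Thus $(\theta P(t))'=\theta KP(t)\le0.02\,\theta P(t)$, and so $\theta P(t)\le e^{0.02}\theta$ on $[0,1]$.

For any $a,b$, let $\omega=\int_0^1P_{aa}(t)P_{bb}(1-t)\,dt\in[e^{-\rho},1]$. The term $(y,z)=(a,b)$ of $G_{ab}$ is $\omega W_{ab}$, and $G_{ab}\le\theta_a$. Therefore

$$W_{ab}\le e^\rho\theta_a. \tag{9}$$

Applying (9) to all other terms of $G_{ab}$ gives

$$G_{ab}\le W_{ab}+e^\rho\Bigl(\int_0^1(\theta P(t))_a\,dt-\omega\theta_a\Bigr)\le W_{ab}+(e^{\rho+0.02}-1)\,\theta_a. \tag{10}$$

If $K_{ab}>0$, then $G_{ab}=\theta_a$, so $W_{ab}\ge(2-e^{\rho+0.02})\theta_a$. Paths with one jump show that $P_{ab}\ge e^{-\rho}K_{ab}$. Combining these with $W_{ab}P_{ab}\le c_{ab}$ and (8), we obtain

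$$K_{ab}\le\chi(\rho)\,Q_{ab},\qquad\chi(\rho)=\frac{e^\rho(1+\rho)}{0.99\,(2-e^{\rho+0.02})}.$$

Since $\chi(0.5)<8$, laziness lets us take $\rho=0.08$. Since $\chi(0.08)<1.4$, we may then take $\rho=0.014$. Finally $\chi(0.014)<1.1$, so $K\in\mathcal B$. The other two claims follow from (8)–(10) with $\rho=0.014$. ∎

### B.4 Proof of Lemma 4

Let $P^*=e^{K^*}$, $H=K-K^*$ and $E=P-P^*$. Let $W$ and $G$ be the matrices in (1) for $K^*$. Put

$$v_{ab}=W_{ab}/c_a,\qquad\Lambda_{ab}=(G_{aa}-G_{ab})/c_a\ge0.$$

Lemma 3 gives $K^*\in\mathcal B$, $v_{ab}\le1.04$ and $\Lambda_{ab}\ge0.94-v_{ab}$. The slope of $h_2(Q_{ab},\cdot)$ at $P^*_{ab}$ is therefore $1-v_{ab}\in[-1,1]$. By convexity,

$$d_{ab}:=h_2(Q_{ab},P_{ab})-h_2(Q_{ab},P^*_{ab})-(1-v_{ab})E_{ab}\ge0 .$$

The rows of $J_{K^*}(H)$ sum to zero, so

$$\sum_{y,z}c_y(1-v_{yz})J_{K^*}(H)_{yz}=\sum_{a\ne b}c_a\Lambda_{ab}H_{ab}.$$

Also $\Lambda_{ab}H_{ab}=\Lambda_{ab}K_{ab}\ge0$ for $a\neq b$, by (1). Dropping the diagonal terms $d_{aa}$ and using (4), we get

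$$F_2(P)-F_2(P^*)\ge\Sigma-0.55\|H\|_2^2,\qquad\Sigma:=\sum_{a\ne b}c_a(d_{ab}+\Lambda_{ab}H_{ab}). \tag{11}$$

Define a matrix $Z$ with zero diagonal by $Z_{ab}=E_{ab}$ if $v_{ab}\ge3/4$, and $Z_{ab}=H_{ab}$ otherwise. We claim that for $a\ne b$ and every $x\in[0,1/3]$,

$$d_{ab}+\Lambda_{ab}H_{ab}\ge x|Z_{ab}|-2x^2Q_{ab}. \tag{12}$$

Suppose first that $v_{ab}\ge3/4$. Apply (2) with $v=v_{ab}-x\,\mathrm{sign}(E_{ab})$, and write $v=v_{ab}(1+\zeta)$. Then $|\zeta|\le4x/3\le1/2$. Since $v_{ab}P^*_{ab}=Q_{ab}$,

$$d_{ab}\ge x|E_{ab}|+Q_{ab}(\log(1+\zeta)-\zeta)\ge x|E_{ab}|-\zeta^2Q_{ab},$$

which proves (12).

If $v_{ab}<3/4$, then $\Lambda_{ab}\ge0.19$. Hence $K^*_{ab}=0$ and $0\le H_{ab}\le1.1Q_{ab}$. Now (12) follows from $1.1(x-0.19)\le2x^2$, which holds for all real $x$.

Let $H^\circ$ be the off-diagonal part of $H$. Then $\|H^\circ\|_\infty\le1.1\delta$. Since $H$ has zero row sums, $\|H\|_p\le2\|H^\circ\|_p$. Entrywise $|Z-H^\circ|\le|E-H|$, so (4) gives

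$$\|Z\|_\infty\le1.155\,\delta,\qquad\|Z\|_2\ge0.475\,\|H\|_2 .$$

We may thus use $x=\mathrm{row}_a(Z)/(4\delta)$ in (12). Summing, and using the condition on departures, gives $\Sigma\ge\sum_ac_a\,\mathrm{row}_a(Z)^2/(8\delta)$. The choice $x=\mathrm{col}_b(Z)/(4\delta)$ and the condition on arrivals give the same bound for columns. So $\Sigma\ge\|Z\|_2^2/(8\delta)$, and (11) yields

$$F_2(P)-F_2(P^*)\ge\Bigl(\frac{0.475^2}{8\delta}-0.55\Bigr)\|H\|_2^2\ge\frac{\|H\|_2^2}{45\,\delta}.\qquad∎$$

### B.5 Proof of Theorem 1

Suppose $F_{1.1}(e^K)$ exceeds its infimum over rate matrices by less than $\min_yc_y/2000$. By Lemma 2, $K$ has no fast state. By Lemma 6, $K_{\max}\le0.1125$. The infimum is therefore attained, by compactness.

Let $K$ be any minimizer. Set $W_{yz}=c_y\min\{1.1,\,Q_{yz}/P_{yz}\}$, or $W_{yz}=0$ if $Q_{yz}=0$. The gradient of $F_{1.1}$ at $P$ has entries $c_y-W_{yz}$, so first-order optimality gives (1). As $P_{yy}\ge0.91>1/1.1$, all hypotheses of Lemma 3 hold.

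Hence $W_{yz}\le1.04c_y$, so the truncation is inactive and $P\ge Q/1.04$. Thus $K$ is critical for $\mathcal L$, and equality holds in (3). It follows from (3) that $K$ maximizes $\mathcal L$, and that every maximizer of $\mathcal L$ minimizes $F_{1.1}$.

So maximizers exist, and each is a critical point with $K_{\max}\le1/2$. Any two such critical points lie in $\mathcal B$ by Lemma 3. Applying Lemma 4 to them in both orders and adding shows that they are equal. ∎

## C Proofs from Section 3.3

**Proof of Theorem 2.** Let $\Psi_j$ be the function minimized in round $j$. By (4) and the Lipschitz property of $F_2$, for all $K\in\mathcal B$,

$$F_2(e^K)\le\Psi_j(K)\le F_2(e^K)+1.1\,\|K-K_j\|_2^2 .$$

Write $\eta_j=F_2(e^{K_j})-F_2(e^{K^*})$. Comparing $\Psi_j(K_{j+1})$ with $\Psi_j(K^*)$ and using Lemma 4, we get

$$\eta_{j+1}\le1.1\,\|K^*-K_j\|_2^2\le50\,\delta\,\eta_j .$$

Since $F_2(Q)=0$ and $Q=I+J_0(K_0)$, inequality (4) gives $\eta_0\le0.55\|K_0\|_2^2\le2.2\,\delta^2\sum_yc_y$. Lemma 4 now gives the stated bound, because $45\delta\cdot2.2\le1$.

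For the running time, take $\delta=1/100$. If each round is solved to additive error $\xi$, the same argument gives $\eta_j\le2^{-j}\eta_0+2\xi$.

Each round minimizes a convex function over a rational box. The function can be evaluated to any precision in polynomial time by truncating power series, and its Lipschitz constant on the box has polynomial bit length. The ellipsoid method minimizes such a function to error $\xi$ in time polynomial in the input length and $\log(1/\xi)$ [GLS88]. We round each iterate within the box to polynomially many bits, and absorb the rounding error in $\xi$.

Finally, $|X_{yz}|\le\|X\|_2/\sqrt{c_y}$ for every matrix $X$, and $e^{K^*}\ge Q/1.04$. Polynomially many rounds and bits therefore determine both $K^*$ and $\mathcal L(K^*)$ to error $\epsilon$. ∎

## D Proofs from Section 3.4

Consider a path of $k$ jumps whose rates have product $\Pi$. The probability of following exactly this path in unit time lies in

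$$\bigl[e^{-K_{\max}}\,\Pi/k!,\ \ \Pi/k!\bigr]. \tag{13}$$

If the support of $K$ is acyclic, then also $P_{yy}=e^{K_{yy}}$.

Both reductions start from a ground set $\mathcal U$ and a family $\mathcal S$ that covers it. Let $N=|\mathcal U|+|\mathcal S|$. We may assume that $N$ exceeds any constant depending on $\delta$, and asymptotic notation refers to $N\to\infty$. There is a root state $o$, a state for each $S\in\mathcal S$, and a state for each $z\in\mathcal U$. Unspecified counts are zero.

### D.1 Proof of Theorem 3(a)

We reduce from computing the minimum size $\mathrm{OPT}$ of a cover, which is NP-hard [GJ79]. Let $\varepsilon=(8N)^{-5}$ and $R=\varepsilon^{-20}$. Set

$$c_{oo}=\frac1{8\varepsilon},\qquad c_{oz}=1,\qquad c_{SS}=\frac1\varepsilon,\qquad c_{zz}=R .$$

For each *target* $y\in\{o\}\cup\mathcal S$, add two *probe* states $p$ with $c_p=R$. Their off-diagonal frequencies are as follows.

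- For target $S$, let $Q_{pS}=\varepsilon$, and $Q_{pz}=\varepsilon$ for $z\in S$.
- For target $o$, let $Q_{po}=\varepsilon$, $Q_{pS}=\varepsilon^2$ for all $S$, and $Q_{pz}=\varepsilon^4$ for all $z$.

The counts are polynomially bounded integers, and $1-Q_{yy}=O(N\varepsilon)\le\delta$ for all states. Let

$$\mathcal L_1=\sum_{\text{probes }p}\ \sum_bc_{pb}\log Q_{pb}+|\mathcal U|\log(3\varepsilon^3).$$

We show that $\sup\mathcal L=\mathcal L_1-\mathrm{OPT}/4+o(1)$. An estimate within $1/10$ then determines $\mathrm{OPT}$.

Call an off-diagonal pair *regular* if it is $(o,S)$, or $(o,z)$, or $(S,z)$ with $z\in S$, or $(p,b)$ with $p$ a probe and $Q_{pb}>0$. The regular pairs form an acyclic graph. For a rate matrix supported on them and a probe $p$ with target $o$, write

$$K_{oS}=\varepsilon\alpha_S,\quad K_{Sz}=\varepsilon^2\beta_{Sz},\quad K_{oz}=\varepsilon^3e_z,$$

$$K_{po}=\varepsilon k_o,\quad K_{pS}=\varepsilon^2k_S,\quad K_{pz}=\varepsilon^4k_z .$$

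By (13), up to a factor in $[e^{-K_{\max}},1]$ on each term, the ratios $P_{pb}/Q_{pb}$ for $b=o,S,z$ are

$$k_o,\qquad k_S+\frac{k_o\alpha_S}2,\qquad k_z+\frac{k_oe_z}2+\sum_{S\ni z}\beta_{Sz}\Bigl(\frac{k_S}2+\frac{k_o\alpha_S}6\Bigr). \tag{14}$$

*Lower bound.* Fix an optimal cover, and assign each $z$ to a set $S(z)\ni z$ of the cover. Let $\xi=\sqrt\varepsilon$. Put $\alpha_S=2(1-\xi)$ on the cover and $\beta_{S(z)z}=3(1-\xi)$. All other off-diagonal rates out of non-probe states are zero. Call the resulting rate matrix on the non-probe states $K^\circ$.

We fit each probe row exactly. Set $K_{pp}=\log Q_{pp}$ and

$$\Phi=\int_0^1e^{tK_{pp}}e^{(1-t)K^\circ}dt.$$

The matrix $\Phi$ is triangular with positive diagonal, so we can solve $\sum_aK_{pa}\Phi_{ab}=Q_{pb}$ over the non-probe states. Its row sums equal $(1-Q_{pp})/|K_{pp}|$, so the solution sums to $|K_{pp}|$.

It remains to check that the solution is nonnegative. For target $S$, it is supported on $S$ and its elements, with entries $\varepsilon(1+O(N\varepsilon))$. For target $o$, the equations say that the three expressions in (14) equal $1$, up to a factor $1+O(N\varepsilon)$ on each term. Solving them in order gives

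$$k_o=1+O(N\varepsilon),\qquad k_S=1-\tfrac{\alpha_S}2+O(N\varepsilon),\qquad k_z=1-(1-\xi)\bigl(1+\tfrac\xi2\bigr)+O(N\varepsilon).$$

All of these are positive, since $N\varepsilon=o(\xi)$.

For this rate matrix, $P_{oz}\ge3\varepsilon^3(1-O(\xi))$ and $c_{oo}\log P_{oo}\ge-\mathrm{OPT}/4$. The rows of sets contribute $-O(N\varepsilon)$, and the rows of elements contribute zero. Hence $\mathcal L\ge\mathcal L_1-\mathrm{OPT}/4-o(1)$.

*Upper bound.* Let $K$ be any rate matrix whose likelihood is at least this large. Then $\mathcal L_0-\mathcal L(K)=O(N\log N)$. Relative entropy dominates squared Hellinger distance, so for each state $a$,

$$c_a\sum_b\bigl(\sqrt{P_{ab}}-\sqrt{Q_{ab}}\bigr)^2=O(N\log N).$$

Since $c_a\ge1/(8\varepsilon)$, the triangle inequality over $b\neq a$ gives $1-P_{aa}=O(\varepsilon N\log N)$. By Lemma 6, which does not use laziness, $K_{\max}\le\gamma$ for some $\gamma=\Theta(\varepsilon N\log N)$. In the rows of probes and elements, the same display gives $|P_{ab}-Q_{ab}|\le\varepsilon^9$.

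We next show that all irregular rates are negligible. In the rows of probes and elements they are at most $2\varepsilon^9$, by (13).

Now let $(y,b)$ be irregular, with $y$ a target. Choose a probe $p\ne b$ with target $y$, so that $Q_{pb}=0$. Two or more jumps have probability at most $\gamma^2$, so $K_{py}\ge P_{py}-\gamma^2\ge\varepsilon/2$. By (13), $e^{-\gamma}K_{py}K_{yb}/2\le P_{pb}\le\varepsilon^9$. Thus $K_{yb}\le5\varepsilon^8$.

Delete the irregular rates and adjust the diagonal, obtaining $K'$. The identity

$$e^K-e^{K'}=\int_0^1e^{tK}(K-K')e^{(1-t)K'}dt$$

shows that each transition probability changes by $O(N\varepsilon^8)\le\varepsilon^7$. Use the scaled variables for $K'$. All three expressions in (14) equal $1+O(\gamma)$.

The first two give $\alpha_S\le2+O(\gamma)$ and $k_S=1-\alpha_S/2+O(\gamma)$. The third then gives

$$\frac{e_z}2+\sum_{S\ni z}\beta_{Sz}\,\frac{6-\alpha_S}{12}\le1+O(\gamma).$$

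Let $\lambda_S=\min\{1,\alpha_S/2\}$, and let $S(z)$ maximize $\lambda_S$ among the sets containing $z$. Comparing coefficients with the last display, we get

$$\frac{P_{oz}}{\varepsilon^3}\le e_z+\sum_{S\ni z}\frac{\alpha_S\beta_{Sz}}2+\varepsilon^4\le(1+O(\gamma))\max\Bigl\{2,\ \frac{6\lambda_{S(z)}}{3-\lambda_{S(z)}}\Bigr\}.$$

On $[0,1]$ we have $\max\{2,6\lambda/(3-\lambda)\}\le2(3/2)^\lambda$. Indeed, equality holds at $\lambda=1$, and $\log(6\lambda/(3-\lambda))$ has derivative at least $1>\log(3/2)$.

Also $c_{oo}\log P_{oo}\le-\sum_S\lambda_S/4+o(1)$. Each probe row contributes at most $\sum_bc_{pb}\log Q_{pb}$, and the rows of sets and elements contribute at most zero. With $n_S=|\{z:S(z)=S\}|$ and $N\gamma=o(1)$, we obtain

$$\mathcal L(K)\le\mathcal L_1-|\mathcal U|\log\tfrac32+\sum_S\lambda_S\bigl(n_S\log\tfrac32-\tfrac14\bigr)+o(1).$$

Since $\log(3/2)>1/4$, the sum is at most $|\mathcal U|\log\frac32-\frac14|\{S:n_S>0\}|$. The sets with $n_S>0$ form a cover, so $\mathcal L(K)\le\mathcal L_1-\mathrm{OPT}/4+o(1)$. ∎

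### D.2 Proof of Theorem 3(b)

We reduce from Exact Cover by 3-Sets [GJ79]. Here all sets have three elements, and the question is whether some subfamily partitions $\mathcal U$.

Let $R=\lceil N^3/\delta\rceil$. Set $c_{yy}=R$ for every state and $c_{oz}=1$ for every element. These counts are $\delta$-lazy. Allow only the jumps $o\to S$ and $S\to z$ for $z\in S$, with rates $\alpha_S/R$ and $\beta_{Sz}/R$. By (13),

$$\mathcal L(K)\le\sum_z\log\Bigl(\frac1{2R^2}\sum_{S\ni z}\alpha_S\beta_{Sz}\Bigr)-\sum_S\alpha_S-\sum_{S}\sum_{z\in S}\beta_{Sz},$$

with a gap of at most $|\mathcal U|K_{\max}$.

Let $S(z)$ maximize $\alpha_S$ among the sets containing $z$, and let $n_S=|\{z:S(z)=S\}|$. Bound the inner sum by $\alpha_{S(z)}\sum_{S\ni z}\beta_{Sz}$. Then apply $\log x-x\le-1$ for each element, and $n_S\log\alpha_S-\alpha_S\le n_S\log n_S-n_S$ for each set. This gives

$$\mathcal L(K)\le\sum_Sn_S\log n_S-|\mathcal U|\bigl(2+\log(2R^2)\bigr).$$

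Up to normalization, the first sum is the objective of minimum-entropy set cover [HK05]. Put $\mathcal L_2=|\mathcal U|(\log3-2-\log(2R^2))$.

If an exact cover exists, take $\alpha_S=3$ and $\beta_{Sz}=1$ on its sets, and zero elsewhere. Then $\mathcal L\ge\mathcal L_2-O(N^2/R)=\mathcal L_2-o(1)$.

Otherwise, for every $K$ some element has $n_{S(z)}\le2$, so $\mathcal L(K)\le\mathcal L_2-\log(3/2)$. An estimate within $1/10$ distinguishes the two cases. ∎
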